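# Gaussian Variational Inference Beyond the Monte Carlo Rate: Optimal Query Bounds for Smooth, Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Monte Carlo variational inference uses designed evaluation points to improve on the Monte Carlo rate $1/N$, but its guarantees fix the dimension. We determine what any choice of points can achieve in high dimension. We consider posteriors proportional to $e^{-nv}$ on $\mathbb R^d$, with $n\ge d$. The function $v$ is strongly convex and well conditioned, has its minimizer in the unit ball, and obeys dimension-free operator norm bounds on its derivatives up to order $s$. The variational family is mean-field or full-rank Gaussian, with $D$ scale parameters. For every fixed $k\ge1$ and a budget of $d^k\log n\lesssim N\lesssim d^{k+1}$ exact gradient queries, the minimax expected ELBO gap has order
$$\frac DN\Big(\frac dn\Big)^{\min\{2k,\,s-2\}}.$$
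For uniformly analytic $v$ and $n$ polynomial in $d$, we also find the optimal convergence exponent at all superpolynomial, subexponential budgets. It is asymptotic to $1+2\log(n/d)/\log(d/\log N)$. The upper bound combines a deterministic point set with a high-order control variate. The lower bound holds for all adaptive randomized algorithms.

## 1 Introduction

Black-box variational inference (VI) maximizes the evidence lower bound (ELBO) using evaluations of the log posterior and its gradient. With independent samples, the standard guarantee after $N$ evaluations is an optimality gap of order $1/N$.

Buchholz, Wenzel and Mandt (2018) exploit the fact that the optimizer controls these samples. They substitute randomized Quasi-Monte Carlo (QMC) points and obtain gradient variance $O(N^{-2})$ for sufficiently smooth integrands. Their analysis lets $N$ grow while the dimension $d$ stays fixed. It leaves open whether a faster rate is available at budgets that are affordable in high dimension, and what the best rate is. They also ask how designed points can be combined with control variates.

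We determine the best rate for Gaussian VI on smooth, strongly log-concave posteriors. It depends on a quantity absent from the usual QMC bounds, the number of observations $n$. For a sufficiently smooth model, the optimal gap decays like $1/N$ between consecutive powers of $d$. Near each power of $d$ it falls by a further factor of $(n/d)^2$. If $n=d^a$, these drops accumulate to the rate $N^{-(2a-1)}$.

Our contributions concern the class of posteriors and the exact query model defined in Section 3.1.

- We give a gradient estimator in which a deterministic grid computes the mean of a high-order control variate. With a constant learning rate and increasing sample sizes, it yields the upper bound (Theorem 1).
- We prove a lower bound for all adaptive randomized algorithms (Theorem 2). At polynomial budgets above $d$, it matches the upper bound up to constants, outside a logarithmic window at each power of $d$. It also covers Hessian-vector products and higher directional derivatives.
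- For analytic models and $n$ polynomial in $d$, we identify the optimal exponent at every superpolynomial, subexponential budget (Theorem 3).

Section 2 discusses earlier work. Section 3 presents the setting, the algorithm and the theorems. Section 4 works through examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

**Monte Carlo Variational Inference.** Domke (2020) showed that the Gaussian VI objective inherits curvature bounds from the target. This leads to complexities of order $1/\varepsilon$ for stochastic gradient methods (Domke et al., 2023; Kim et al., 2025). Low-order polynomial control variates were introduced by Paisley et al. (2012), Miller et al. (2017) and Geffner and Domke (2020). Our estimator extends their idea to arbitrary order. Liu and Owen (2021) carried the QMC analysis of Buchholz et al. over to quasi-Newton methods.

The closest work is Park, Jang and Chen (2026). They prove a lower bound of $\kappa^{1-o(1)}$ queries at fixed accuracy, where $\kappa$ is the condition number. For a normalized Hessian-Lipschitz constant $\lambda_H$, they reach gap $\varepsilon$ in full-rank VI with $\tilde O(d\sqrt\kappa+\lambda_H^2d^3/\varepsilon)$ queries. We fix $\kappa$ and resolve the dependence on accuracy, dimension and smoothness. Our scaling $e^{-nv}$ is the one in which Katsevich and Rigollet (2024) study the statistical accuracy of the exact VI solution.

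**Cubature and Query Lower Bounds.** Rules of degree $2k+1$ with $O(d^k)$ nodes are classical (Genz and Keister, 1996; Novak and Ritter, 1999; see also Dillon, 2025). The grid we use is of this type. Stroud (1960) showed that so many nodes are necessary by squaring a polynomial that vanishes on them. Vybíral (2020) and Hinrichs et al. (2021) obtained quantitative quadrature bounds from squared kernels. Our lower bound builds on these ideas. It uses quadratic expressions in vanishing polynomials to hide an entire matrix of parameters at once.

Passing to a random instance goes back to Bakhvalov (1959), and the treatment of adaptive queries under a Gaussian prior is standard (Traub et al., 1988). Gaussian random polynomials also appear in recent lower bounds for convex optimization (arXiv:2612.25554). Related lower bounds concern normalizing constants (Ge et al., 2020) and sampling (Chewi et al., 2023).

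## 3 Variational Inference with Optimally Chosen Points

### 3.1 Background: Gaussian Variational Inference

**Posteriors.** A posterior based on $n$ observations has the form $e^{-nv(\theta)}$, where $v$ is an average loss. We rescale by $x=\sqrt n\,\theta$, which leaves KL divergences unchanged, and write $V(x)=nv(x/\sqrt n)$.

Fix $\kappa>1$ and $B\ge1$. For $n\ge d\ge2$ and $s\in\{2,3,\dots,\infty\}$, let $\mathcal V_s$ consist of all $V\in C^s(\mathbb R^d)$ whose minimizer has norm at most $\sqrt n$ and which satisfy, for all $x$,
$$I\preceq\nabla^2V(x)\preceq\kappa I,\qquad \|\nabla^jV(x)\|_{\rm op}\le j!\,B^j\,n^{1-j/2}\quad\text{for integers }3\le j\le s. \tag{1}$$
The second condition says that $\|\nabla^jv\|_{\rm op}\le j!B^j$. We call $\mathcal V_\infty$ the analytic class.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $B$. Their values may change from line to line.

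**Variational Family.** Let $\mathcal S$ be the space of diagonal matrices (mean-field VI) or symmetric matrices (full-rank VI). Its dimension is $D=d$ or $D=d(d+1)/2$. For $\lambda=(m,S)$ with $S\in\mathcal S$ positive definite, put $q_\lambda=\mathcal N(m,S^2)$ and $\|\lambda\|^2=|m|^2+\|S\|_F^2$. Up to a constant, the negative ELBO is
$$F(\lambda)=\mathbb E\,V(m+SZ)-\log\det S,\qquad Z\sim\mathcal N(0,I).$$
Its minimizer is $\lambda^\star$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$, and set
$$g(z)=\nabla V(m+Sz),\qquad \Psi(y,z)=\big(y,\ \Pi_{\mathcal S}(yz^\top)\big).$$
The reparameterization gradient is
$$\nabla F(\lambda)=\mathbb E\,\Psi(g(Z),Z)-(0,S^{-1}).$$

**Queries.** A query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly. An algorithm may be adaptive and randomized, and only queries are charged. The minimax gap is
$$\mathcal E_s(N)=\inf_{\text{algorithms}}\ \sup_{V\in\mathcal V_s}\ \mathbb E\big[F(\hat\lambda)-F(\lambda^\star)\big],$$
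where the algorithm outputs $\hat\lambda$ after at most $N$ queries in total. This model includes QMC sampling, importance sampling and fitted control variates, with any optimizer.

### 3.2 A Deterministic Grid with a Control Variate

For an integer $1\le k\le d$, write
$$\rho=\frac dn,\qquad b_k=\binom{d+k}{k},\qquad r=\min\{2k,s-2\}.$$

The Taylor polynomial of $g$ of degree $r$ is an accurate control variate. It has of order $d^r$ vector coefficients, but we do not need to compute them. We need only its mean and its values at the sampled points.

**The Mean.** Let $z_i$ range over the points $(\pm\sqrt{\nu_1},\dots,\pm\sqrt{\nu_d})$ with $\nu\in\mathbb N_0^d$ and $\sum_j\nu_j\le k$. There are at most $2^kb_k$ of them. Lemma 2 gives weights $w_i$ such that $\sum_iw_ip(z_i)=\mathbb E\,p(Z)$ for every polynomial $p$ of degree at most $2k+1$.

**The Values.** Along a ray, the Taylor polynomial is approximated by Lagrange extrapolation from $r+1$ evaluations:
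$$L_hg(z)=\sum_{j=0}^ra_j\,g(jhz),\qquad a_j=\prod_{\substack{0\le i\le r\\ i\ne j}}\frac{1-ih}{(j-i)h}.$$
The step $h$ is specified in (4). It depends only on $d,k,r$ and $N$.

With independent standard normal vectors $Z_1,\dots,Z_M$, our estimator is
$$\hat G_M(\lambda)=\sum_iw_i\Psi\big(L_hg(z_i),z_i\big)+\frac1M\sum_{l=1}^M\Psi\big(g(Z_l)-L_hg(Z_l),Z_l\big)-(0,S^{-1}). \tag{2}$$
It costs at most $(2k+2)(2^kb_k+M)$ queries.

As in Theorem 3 of Buchholz et al., we keep the learning rate constant and increase the sample size geometrically. We project onto
$$\Lambda=\{(m,S):\ \kappa^{-1/2}I\preceq S\preceq I\},$$
which amounts to clipping the eigenvalues of $S$.

> **Algorithm 1.**
> **Input:** budget $N$ and order $k$.
>
> 1. Set $\alpha=1/(2\kappa)$ and $N_0=(2k+2)(2^kb_k+1)$.
> 2. Set $T=\lfloor N/(2N_0)\rfloor$, $\bar M=\alpha N/(4k+4)$ and $\lambda_1=(0,I)$.
> 3. For $t=1,\dots,T$, take $M_t=\lceil\bar M(1-\alpha)^{T-t}\rceil$ fresh samples and update $\lambda_{t+1}=\operatorname{proj}_\Lambda\big(\lambda_t-\alpha\hat G_{M_t}(\lambda_t)\big)$.
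>
> **Result:** $\hat\lambda=\lambda_{T+1}$.

### 3.3 Theoretical Properties

The results hold for both variational families unless stated otherwise.

**What Can Be Achieved.**

**Theorem 1.** *Let $1\le k\le d$ and $N\ge C^kb_k\log n$. Algorithm 1 makes at most $N$ queries, and for every $V\in\mathcal V_s$,*
$$\mathbb E\big[F(\hat\lambda)-F(\lambda^\star)\big]\le C^k\,\frac DN\,\rho^{\min\{2k,s-2\}}.$$

**What No Algorithm Can Improve.** The lower bound allows a stronger oracle. A *directional query of order $j$* at $(x,w)$ returns all derivatives of order at most $j$ of
$$t\mapsto\big(V(x+tw),\nabla V(x+tw)\big)$$
at $t=0$. It counts as $j+1$ queries. Order zero is an ordinary query, and order one includes a Hessian-vector product.

**Theorem 2.** *Let $1\le k\le d$ and $d\le N\le c^kb_{k+1}$. For every adaptive randomized algorithm whose directional queries cost at most $N$ in total, there is a $V\in\mathcal V_s$ with*
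$$\mathbb E\big[F(\hat\lambda)-F(\lambda^\star)\big]\ge c^k\,\frac DN\,\rho^{\min\{2k,s-2\}}.$$
*For the full-rank family, the same bound holds for algorithms that instead make $2dN$ evaluations of $V$ alone.*

The hard posterior contains a term $|x|^{2k}x^\top Ax$, masked by a random polynomial of the same degree. The unknown matrix $A$ shifts the optimal covariance. For any set of queries, we show that a change in $A$ can be concealed by a small change in the mask.

For fixed $k$ we have $b_k\asymp d^k$, so the two theorems give the following.

**Corollary 1.** *Fix $k\ge1$. There are constants $c_k,C_k>0$, depending also on $\kappa$ and $B$, such that*
$$c_k\frac DN\Big(\frac dn\Big)^{\min\{2k,s-2\}}\le\mathcal E_s(N)\le C_k\frac DN\Big(\frac dn\Big)^{\min\{2k,s-2\}}$$
*whenever $C_kd^k\log n\le N\le c_kd^{k+1}$.*

**The Optimal Exponent.** The constants in Theorems 1 and 2 are only exponential in $k$. This lets the order grow with the dimension.

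**Theorem 3.** *Let $d\to\infty$ with $d\le n\le d^{O(1)}$, $\log N/\log d\to\infty$ and $\log N=o(d)$. Then*
$$\frac{\log(1/\mathcal E_\infty(N))}{\log N}=(1+o(1))\left(1+\frac{2\log(n/d)}{\log(d/\log N)}\right).$$
*In particular, if also $n=d^a$ for a fixed $a\ge1$ and $\log N=d^{o(1)}$, then*
$$\mathcal E_\infty(N)=N^{-(2a-1)+o(1)}.$$

In the last regime, the exponent $2$ that Buchholz et al. obtain in fixed dimension is attainable exactly when $a\ge3/2$. Larger data sets allow larger exponents. When $n=O(d)$, no algorithm improves on the Monte Carlo exponent anywhere in the range of Theorem 3.

**Other Remarks.** Score function estimators use only values of $V$. Forward differences recover a gradient to any prescribed uniform accuracy from $d+1$ values. Since (2) is linear in the gradients, Theorem 1 also holds with $(d+1)N$ value queries. By Theorem 2, this factor of order $d$ is unavoidable for full-rank VI in the ranges of Corollary 1.

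The extrapolation in (2) uses small steps and large signed weights. This is harmless with exact queries but unsuitable for floating point arithmetic. An implementation should obtain the Taylor polynomial along each ray by automatic differentiation (Griewank and Walther, 2008). That is one directional query of order $r$, so both theorems still apply.

## 4 Examples

The examples below are analytical. We report no numerical experiments.

### 4.1 The Value of Additional Smoothness

For full-rank VI, Corollary 1 gives the following orders for the minimax gap.

| Budget | $s=3$ | $s=4$ | $s=\infty$ |
|---|---|---|---|
| $d\log n\lesssim N\lesssim d^2$ | $d^3/(nN)$ | $d^4/(n^2N)$ | $d^4/(n^2N)$ |
| $d^2\log n\lesssim N\lesssim d^3$ | $d^3/(nN)$ | $d^4/(n^2N)$ | $d^6/(n^4N)$ |
| $d^3\log n\lesssim N\lesssim d^4$ | $d^3/(nN)$ | $d^4/(n^2N)$ | $d^8/(n^6N)$ |

The case $s=3$ corresponds to a Hessian-Lipschitz constant $\lambda_H\asymp n^{-1/2}$. In these ranges, the term $\lambda_H^2d^3/\varepsilon$ of Park et al. (2026) is therefore optimal under their assumptions, for fixed $\kappa$. Each further derivative improves it by a factor $d/n$ once the budget is large enough.

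### 4.2 Reaching the Statistical Accuracy of VI

Under their regularity conditions, which include $d^2\ll n$, Katsevich and Rigollet (2024) show that the full-rank variational mean is within $O((d/\sqrt n)^3)$ of the posterior mean in our coordinates. To retain this accuracy, the squared optimization error should be $O(d^6/n^3)$.

A gap bound of $d^3/(nN)$ guarantees this only for $N\gtrsim n^2/d^3$. For $V\in\mathcal V_6$, Theorem 1 with $k=2$ and strong convexity give
$$\mathbb E|\hat m-m^\star|^2\le Cd^4/n^4\le Cd^6/n^3$$
after $O(d^2\log n)$ queries. The number of queries then grows only logarithmically with the size of the data set.

### 4.3 Logistic Regression

Consider logistic regression with the ridge prior $\theta\sim\mathcal N(0,I/n)$. With $u_i$ the covariate multiplied by its $\pm1$ label,
$$V(x)=\frac{|x|^2}2+\sum_{i=1}^n\log\big(1+e^{-u_i^\top x/\sqrt n}\big).$$
Assume $|u_i|^2\le K_0d$ and $\sum_iu_iu_i^\top\preceq K_0nI$.

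These conditions do not imply the higher derivative bounds in (1) with a dimension-free $B$. Nevertheless, for every $n\ge d$ and fixed $k$, Algorithm 1 with $r=2k$ reaches expected gap $O(D\rho^{2k}/N)$ once $N\gtrsim d^k\log n$. The constants depend only on $k$ and $K_0$. Appendix C gives the proof.

## 5 Conclusion

For smooth, well-conditioned, strongly log-concave posteriors, designed evaluation points can improve substantially on the Monte Carlo rate at budgets polynomial in the dimension. The ratio of observations to parameters determines the gain. A deterministic grid combined with a high-order control variate attains the optimal order in the ranges of Corollary 1, and the optimal exponent in the range of Theorem 3.

We have not optimized the dependence on $\kappa$, and we have not treated data subsampling or non-convex models. It also remains open whether an equal-weight point set can attain these rates.

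## Appendix A. Additional Information on the Objective and the Grid

The two lemmas in this appendix are standard. We include proofs for completeness.

**Lemma 1.** *For $V\in\mathcal V_s$, we have $\nabla^2F\succeq I$ everywhere and $\nabla^2F\preceq2\kappa I$ on $\Lambda$. The minimizer satisfies $\nabla F(\lambda^\star)=0$, $\lambda^\star\in\Lambda$ and $\|\lambda^\star-(0,I)\|^2\le5\kappa^2n$.*

*Proof.* The second derivative of $\mathbb E V(m+SZ)$ in the direction $(u,E)$ is
$$\mathbb E\big[(u+EZ)^\top\nabla^2V(m+SZ)(u+EZ)\big], \tag{3}$$
and $\mathbb E|u+EZ|^2=\|(u,E)\|^2$. The second derivative of $-\log\det S$ is $\operatorname{tr}(S^{-1}ES^{-1}E)$. It is nonnegative, and at most $\kappa\|E\|_F^2$ on $\Lambda$. This proves the Hessian bounds. Since $F$ diverges at the boundary of its domain, it has a unique interior minimizer.

Let $H=\mathbb E\nabla^2V(m^\star+S^\star Z)$. Stationarity and Gaussian integration by parts give $\Pi_{\mathcal S}(HS^\star)=(S^\star)^{-1}$. Take a unit eigenvector $e$ of $S^\star$ with eigenvalue $t$, choosing a coordinate vector in the diagonal case. Then $t^{-2}=e^\top He\in[1,\kappa]$, so $\lambda^\star\in\Lambda$.

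Finally, $\mathbb E\nabla V(m^\star+S^\star Z)=0$ implies $|\nabla V(m^\star)|\le\kappa\sqrt d$. By strong convexity, $|m^\star|\le\sqrt n+\kappa\sqrt d\le2\kappa\sqrt n$. Also $\|S^\star-I\|_F^2\le d\le n$. ∎

**Lemma 2.** *The grid of Section 3.2 has weights $w_i$ such that $\sum_iw_ip(z_i)=\mathbb E\,p(Z)$ whenever $\deg p\le2k+1$.*

*Proof.* Averaging $p$ over all coordinate sign changes preserves its Gaussian mean. The average has the form $\bar p(z_1^2,\dots,z_d^2)$ with $\deg\bar p\le k$. Newton's forward difference formula gives
$$\mathbb E\,p(Z)=\sum_{\nu_1+\dots+\nu_d\le k}\Delta^\nu\bar p(0)\prod_{j=1}^d\mathbb E\binom{Z_j^2}{\nu_j}.$$
This is a fixed linear combination of the $b_k$ values $\bar p(\nu)$ with $\sum_j\nu_j\le k$. Each such value is the average of $p$ over the points $(\pm\sqrt{\nu_1},\dots,\pm\sqrt{\nu_d})$, of which there are at most $2^k$. ∎

We also use the bound $\mathbb E|Z|^{2j}\le(d+2j)^j$ and three classical facts.

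- **Banach's theorem (1938).** The operator norm of a real symmetric multilinear form equals its maximum absolute value on arguments $(e,\dots,e)$ with $|e|=1$.
- **The Sudakov–Fernique inequality.** If two centered Gaussian processes satisfy $\mathbb E(X_y-X_{y'})^2\le\mathbb E(Y_y-Y_{y'})^2$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **The Funk–Hecke formula in degree two.** Let $\Theta$ be uniform on the unit sphere, $|u|=1$ and $\operatorname{tr}E=0$. Then
$$\mathbb E\big[\langle\Theta,u\rangle^\ell\,\Theta^\top E\Theta\big]=u^\top Eu\cdot\mathbb E\Big[\Theta_1^\ell\,\frac{d\Theta_1^2-1}{d-1}\Big].$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Choose the extrapolation step as
$$h=\frac1{H_0\sqrt N},\qquad H_0=(r+1)^{r+2}\Big[\sum_i|w_i|(1+|z_i|)^{r+2}+\big(\mathbb E(1+|Z|)^{2r+4}\big)^{1/2}\Big]. \tag{4}$$

**Lemma 3.** *For $\lambda\in\Lambda$ and $1\le M\le N$,*
$$\mathbb E\|\hat G_M(\lambda)-\nabla F(\lambda)\|^2\le\sigma^2/M,\qquad\sigma^2=C^kD\rho^r.$$

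*Proof.* Write $g=p+f$, where $p$ is the Taylor polynomial of $g$ at zero of degree $r$. Since $\|S\|_{\rm op}\le1$ and $r+2\le s$, Taylor's theorem and (1) give
$$|f(z)|\le\beta|z|^{r+1},\qquad\|\nabla f(z)\|_{\rm op}\le(r+1)\beta|z|^r,\qquad\beta=\kappa(r+2)B^{r+2}n^{-r/2}. \tag{5}$$
Extrapolation is exact on $p$, so $L_hg=p+L_hf$. The polynomial $\Psi(p(z),z)$ has degree at most $2k+1$, so Lemma 2 applies to it. Therefore $\hat G_M-\nabla F=X+Y$, where
$$X=\frac1M\sum_l\Psi(f(Z_l),Z_l)-\mathbb E\Psi(f(Z),Z),$$
$$Y=\sum_iw_i\Psi(L_hf(z_i),z_i)-\frac1M\sum_l\Psi(L_hf(Z_l),Z_l).$$

*The term $Y$.* Since $h\le1/(r+1)$, we have $|a_j|\le h^{-r}$. By (5),
$$|L_hf(z)|\le h(r+1)^{r+2}\beta|z|^{r+1}.$$
Also $\|\Psi(y,z)\|\le|y|(1+|z|)$. Minkowski's inequality and (4) give
$$\mathbb E\|Y\|^2\le\beta^2/N\le C^kD\rho^r/M.$$

*The term $X$.* We have $\mathbb E\|X\|^2\le\mathbb E\|\Psi(f(Z),Z)\|^2/M$. In the full-rank case, (5) and $r\le2k\le2d$ give
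$$\mathbb E\|\Psi(f(Z),Z)\|^2\le\beta^2\,\mathbb E\big[|Z|^{2r+2}(1+|Z|^2)\big]\le C^kd^2\rho^r.$$
In the mean-field case, integration by parts gives
$$\mathbb EZ_j^2f_j^2=\mathbb Ef_j^2+2\,\mathbb EZ_jf_j\partial_jf_j\le\mathbb Ef_j^2+\tfrac12\mathbb EZ_j^2f_j^2+2\,\mathbb E(\partial_jf_j)^2.$$
Rearranging and summing over $j$,
$$\mathbb E\|\Psi(f(Z),Z)\|^2\le3\,\mathbb E|f|^2+4\sum_j\mathbb E(\partial_jf_j)^2. \tag{6}$$
By (5), this is at most $C^kd\rho^r$. In both cases the bound is $C^kD\rho^r$. ∎

*The budget.* We have $\sum_tM_t\le T+\bar M/\alpha$. The number of queries is thus at most $TN_0+(2k+2)\bar M/\alpha\le N$.

*The error.* Put $\gamma=1-\alpha$ and $e_t=(\mathbb E\|\lambda_t-\lambda^\star\|^2)^{1/2}$. By Lemma 1, the map $\lambda\mapsto\lambda-\alpha\nabla F(\lambda)$ is $\gamma$-Lipschitz on $\Lambda$ and fixes $\lambda^\star$. Projection is nonexpansive, so Lemma 3 gives
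$$e_{t+1}\le\gamma e_t+\alpha\sigma/\sqrt{M_t}.$$
Since $M_t\ge\bar M\gamma^{T-t}$ and $\alpha/(1-\sqrt\gamma)\le2$,
$$e_{T+1}\le\gamma^Te_1+2\sigma/\sqrt{\bar M}.$$
The square of the second term is at most $C^kD\rho^r/N$.

With a large enough constant in the hypothesis on $N$, we have $\alpha T\ge(3k+1)\log n$ and $T\ge N/(4N_0)$. Hence
$$\gamma^{2T}e_1^2\le5\kappa^2n\,\frac{e^{-\alpha T}}{\alpha T}\le\frac{CN_0}{n^{3k}N}\le\frac{C^k}{n^{2k}N}\le\frac{C^kD\rho^r}N,$$
where we used $b_k\le(2n)^k$. Finally, Lemma 1 gives $\mathbb E[F(\hat\lambda)-F(\lambda^\star)]\le\kappa e_{T+1}^2$. ∎

### B.2 Proof of Theorem 2

Put $\ell=2k+2$ and let $\Theta$ be uniform on the unit sphere. Then
$$\theta_\ell:=\mathbb E\Theta_1^\ell=\prod_{i=0}^k\frac{2i+1}{d+2i}\le\frac{2^{k+1}}{\binom{d+k}{k+1}}\le\frac{3\cdot2^{k+1}}{b_{k+1}}.$$
With a small enough constant in the hypothesis on $N$, we therefore have
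$$N\ell\theta_\ell\le1/100. \tag{7}$$

We construct a random target and bound the average gap. By conditioning on its internal randomness, we may treat the algorithm as deterministic. On targets outside $\mathcal V_s$, we extend it arbitrarily while respecting the budget.

**Step 1: The random target.** Let $\mathcal S_0$ be the traceless subspace of $\mathcal S$. Its dimension is $D_0=D-1\ge D/2$. Let $\sqrt N A$ be standard Gaussian in $\mathcal S_0$. Independently, let $J\in(\mathbb R^d)^{\otimes\ell}$ have independent standard normal entries. Define the homogeneous polynomial
$$P(y)=|y|^{2k}y^\top Ay+d^{-1/2}\langle J,y^{\otimes\ell}\rangle. \tag{8}$$
For a number $\delta>0$ to be fixed in Step 5, set
$$(R,\tau)=\begin{cases}(\sqrt n,\ \delta),&s\ge\ell,\\(\sqrt d,\ \delta\rho^{(s-2)/2}),&s<\ell.\end{cases}$$
In both cases,
$$\eta:=\tau R^{-2k}=\delta d^{-k}\rho^{r/2},\qquad\tau R^{2-j}\le\delta n^{1-j/2}\quad(2\le j\le s). \tag{9}$$
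With $\mu=(1+\kappa)/2$ and $W(y)=e^{-\ell|y|^2}P(y)$, the target is
$$V(x)=\frac\mu2|x|^2+U(x),\qquad U(x)=\tau R^2W(x/R)=\eta\,e^{-\ell|x|^2/R^2}P(x).$$

**Step 2: The target is usually admissible.** For unit vectors, $\|y^{\otimes\ell}-y'^{\otimes\ell}\|\le\ell|y-y'|$. Comparison with the process $\ell\langle Z,y\rangle$ by Sudakov–Fernique gives
$$\mathbb E\max_{|y|=1}|\langle J,y^{\otimes\ell}\rangle|\le1+2\ell\sqrt d.$$
The same comparison gives $\mathbb E\|A\|_{\rm op}\le C\sqrt{d/N}\le C$. By Markov's inequality, for a suitable $K=C\ell$ the event
$$\mathcal G=\Big\{\max_{|y|=1}|P(y)|\le K\Big\}$$
has probability at least $47/48$.

Work on $\mathcal G$ and extend $W$ to an entire function. For real $y$, a real unit vector $e$ and $t\in[-1,1]$, Banach's theorem gives $|P(y+\mathrm ite)|\le K(|y|+1)^\ell$. Consequently,
$$|W(y+\mathrm ite)|\le Ke^{\ell}\big(e^{-|y|^2}(1+|y|)\big)^\ell\le Ke^{2\ell}.$$
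Apply Cauchy's estimate to $\zeta\mapsto W(y+\zeta e)$ on the unit disc, and then Banach's theorem again. This gives $\|\nabla^jW(y)\|_{\rm op}\le j!Ke^{2\ell}$ for all $j$ and $y$.

Put $\varepsilon=2\delta Ke^{2\ell}$. By (9),
$$\|\nabla^jU\|_{\rm op}\le\frac\varepsilon2\,j!\,n^{1-j/2}\qquad(2\le j\le s). \tag{10}$$
If $\varepsilon\le\min\{1,(\kappa-1)/2\}$, then $V$ satisfies (1). It is even, so its minimizer is zero. Hence $V\in\mathcal V_s$ on $\mathcal G$.

**Step 3: A linear statistic of the target.** Let $F_0$ be the objective for the potential $\mu|x|^2/2$. Its minimizer is $\lambda_0=(0,s_0I)$, with $s_0=\mu^{-1/2}$. Define
$$\xi=\nabla F(\lambda_0)=\nabla(F-F_0)(\lambda_0).$$
This is linear in $(A,J)$. Its location component vanishes because $U$ is even. We identify $\xi$ with its scale component, $\Pi_{\mathcal S}\mathbb E_Z[\nabla U(s_0Z)Z^\top]$.

For $E\in\mathcal S_0$ with $\|E\|_F=1$, integration by parts gives
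$$\langle\xi,E\rangle=s_0^{-1}\mathbb E_Z\big[U(s_0Z)\,Z^\top EZ\big].$$
Separate the radius and direction of $Z$, and use
$$\mathbb E_\Theta\big[(\Theta^\top A\Theta)(\Theta^\top E\Theta)\big]=\frac{2\langle A,E\rangle}{d(d+2)}.$$
We obtain
$$\langle\xi,E\rangle=\omega\big(\langle A,E\rangle+\zeta_E\big), \tag{11}$$
where
$$\omega=\frac{2\eta s_0^{\ell-1}}{d(d+2)}\,\mathbb E\big[e^{-\ell s_0^2|Z|^2/R^2}|Z|^{\ell+2}\big],\qquad\zeta_E=\frac{d(d+2)}{2\sqrt d}\Big\langle J,\ \mathbb E_\Theta\big[\Theta^{\otimes\ell}\,\Theta^\top E\Theta\big]\Big\rangle.$$
The event $d/2\le|Z|^2\le2d$ has probability bounded below by an absolute constant, and $R^2\ge d$. Thus
$$\omega\ge c^k\eta d^k=c^k\delta\rho^{r/2}. \tag{12}$$

Since $\theta_{\ell+2}=\theta_\ell(\ell+1)/(d+\ell)$, the multiplier in the Funk–Hecke formula equals $\ell\theta_\ell/(d+\ell)$. Writing the squared norm of $\mathbb E_\Theta[\Theta^{\otimes\ell}\Theta^\top E\Theta]$ with two independent copies of $\Theta$ gives
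$$\operatorname{Var}\zeta_E=\frac{d(d+2)^2}4\cdot\frac{\ell\theta_\ell}{d+\ell}\cdot\frac2{d(d+2)}\le\frac{\ell\theta_\ell}2\le\frac1{200N}. \tag{13}$$

It remains to bound the component of $\xi$ along $I$. With $t=|x|^2/R^2$,
$$x\cdot\nabla U(x)=\eta\ell(1-2t)e^{-\ell t}P(x),\qquad|1-2t|e^{-\ell t}\le1.$$
Separating radius and direction again,
$$|\langle\xi,I/\sqrt d\rangle|\le d^{-1/2}\eta\ell\,\mathbb E|Z|^\ell\cdot|\mathbb E_\Theta P(\Theta)|.$$
Because $A$ is traceless, $\mathbb E_\Theta P(\Theta)$ is a centered Gaussian of variance $\theta_\ell/d$. By (7) and (12), this component of $\xi$ has second moment at most $C^k\eta^2d^{2k}\theta_\ell\le C^k\omega^2/N$.

Put $\Delta=\omega\sqrt{D/N}$. Together with (11) and (13), we have shown that $\mathbb E\|\xi\|^2\le C^k\Delta^2$. Hence there is a constant $C_1$, independent of $\delta$, such that
$$\mathbb P\big(\|\xi\|\le C_1^k\Delta\big)\ge47/48. \tag{14}$$

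**Step 4: The queries leave $\xi$ uncertain.** After the known quadratic is subtracted, each answer is a list of linear functionals of the standard Gaussian vector $(\sqrt NA,J)$. Given the full transcript $\mathcal T$, this vector is Gaussian. Its covariance is the orthogonal projection onto the common kernel of the observed functionals.

For adaptive queries, this follows by induction. Given the past, the next functionals are fixed. They reveal a projection of the remaining standard Gaussian, which is independent of the complementary projection.

Suppose that the pair $(A,J)=(E,J_E)$ makes all observed functionals vanish, where $E\in\mathcal S_0$ is a unit matrix. Then $(\sqrt NE,J_E)$ lies in the kernel. Projecting onto this one direction gives
$$\operatorname{Var}(\langle A,E\rangle\mid\mathcal T)\ge\frac1{N+\|J_E\|^2}. \tag{15}$$
Let $E$ range over an orthonormal basis of $\mathcal S_0$. For every transcript, we now construct such tensors with
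$$\sum_E\|J_E\|^2\le4DN. \tag{16}$$

*Directional queries.* Write $\phi(y)=y^{\otimes(k+1)}$. For each query of order $j$ at $(x,w)$, collect the derivatives of $t\mapsto\phi(x+tw)$ at zero of orders $0,\dots,j$. Let $Q$ be the orthogonal projection onto the span of all these vectors. Its rank is at most $N$. Put
$$Q^\perp=I-Q,\qquad\Gamma_E=E\otimes I^{\otimes k},\qquad J_E=-\sqrt d\,\big(\Gamma_E-Q^\perp\Gamma_EQ^\perp\big),$$
where $J_E$ is viewed as a tensor of order $\ell$.

We have $\langle\phi(y),\Gamma_E\phi(y)\rangle=|y|^{2k}y^\top Ey$. The polynomial (8) for the pair $(E,J_E)$ is therefore
$$P_E(y)=\big\langle Q^\perp\phi(y),\ \Gamma_EQ^\perp\phi(y)\big\rangle.$$
Along each queried line, $Q^\perp\phi(x+tw)=O(t^{j+1})$. Hence $P_E(x+tw)$ and $\nabla P_E(x+tw)$ are both $O(t^{j+1})$. This remains true when $P_E$ is multiplied by the smooth factor in $U$. So all observed functionals vanish.

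To bound the norms, note that
$$\|\Gamma_E-Q^\perp\Gamma_EQ^\perp\|_F^2=\|Q\Gamma_E\|_F^2+\|Q^\perp\Gamma_EQ\|_F^2\le2\operatorname{tr}(Q\Gamma_E^2).$$
The sum of $E^2$ over an orthonormal basis of $\mathcal S$ does not depend on the basis. In the standard basis it equals $(D/d)I$, for both families. Over a basis of $\mathcal S_0$ we thus have $\sum_E\Gamma_E^2\preceq(D/d)I$. This gives $\sum_E\|J_E\|^2\le2DN$.

*Value queries, full-rank family.* Let $Q$ project onto the span of the tensors $x^{\otimes(k+2)}$ at the queried points. Its rank is at most $2dN$. Define $\Gamma_E:(\mathbb R^d)^{\otimes k}\to(\mathbb R^d)^{\otimes(k+2)}$ by $\Gamma_E\psi=E\otimes\psi$, and put $J_E=-\sqrt d\,Q\Gamma_E$. Then
$$P_E(y)=\big\langle Q^\perp y^{\otimes(k+2)},\ \Gamma_Ey^{\otimes k}\big\rangle$$
vanishes at every queried point. The operator $\sum_E\Gamma_E\Gamma_E^\top$ is an orthogonal projection. Hence $\sum_E\|J_E\|^2\le d\operatorname{rank}Q\le2d^2N\le4DN$.

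This proves (16) in both cases. By (15), Jensen's inequality and $D\le2D_0$,
$$\sum_E\operatorname{Var}(\langle A,E\rangle\mid\mathcal T)\ge\frac{D_0}{9N}.$$
The conditional covariance is a projection, so (13) also bounds $\operatorname{Var}(\zeta_E\mid\mathcal T)$ for every transcript. The triangle inequality in conditional $L^2$, applied to (11), gives
$$\operatorname{tr}\operatorname{Cov}(\xi\mid\mathcal T)\ge\omega^2\frac{D_0}N\Big(\frac13-\frac1{\sqrt{200}}\Big)^2\ge\frac{\Delta^2}{32}.$$

Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\|X\|^2\ge\frac12\mathbb E\|X\|^2)\ge1/12$. Apply this conditionally on $\mathcal T$. Every function $\hat\xi$ of the transcript satisfies
$$\mathbb P\big(\|\hat\xi-\xi\|\ge\Delta/8\big)\ge1/12. \tag{17}$$

**Step 5: A good variational approximation would estimate $\xi$.** Fix $\delta$ so that
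$$\varepsilon=\min\Big\{1,\ \frac{\kappa-1}2,\ \frac1{16C_1^k}\Big\}.$$
Then $\delta\ge c^k$. From the algorithm's output, form
$$\hat\xi=-\nabla F_0(\operatorname{proj}_\Lambda\hat\lambda).$$

On $\mathcal G$, the map $\nabla(F-F_0)$ is $\varepsilon$-Lipschitz by (3) and (10). Its value at $\lambda_0$ is $\xi$, and its value at $\lambda^\star$ is $-\nabla F_0(\lambda^\star)$. Strong convexity gives $\|\lambda^\star-\lambda_0\|\le\|\xi\|$. Therefore
$$\|\nabla F_0(\lambda^\star)+\xi\|\le\varepsilon\|\xi\|.$$
By Lemma 1, $\lambda^\star\in\Lambda$ and $\nabla F_0$ is $2\kappa$-Lipschitz on $\Lambda$. It follows that
$$\|\hat\xi-\xi\|\le2\kappa\|\hat\lambda-\lambda^\star\|+\varepsilon\|\xi\|.$$

The event $\mathcal G$ and the events in (14) and (17) hold together with probability at least $1/12-2/48=1/24$. On their intersection, $\|\hat\lambda-\lambda^\star\|\ge\Delta/(32\kappa)$. By strong convexity and (12),
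$$\mathbb E\big[(F(\hat\lambda)-F(\lambda^\star))\mathbf 1_{\mathcal G}\big]\ge\frac1{24}\cdot\frac{\Delta^2}{2(32\kappa)^2}\ge c^k\frac DN\rho^r.$$
Now average over the algorithm's internal randomness. Every target in $\mathcal G$ belongs to $\mathcal V_s$, so some member of $\mathcal V_s$ has at least this expected gap. ∎

### B.3 Proof of Theorem 3

Put $L=\log N$, $H=\log(d/L)$ and $k_*=L/H$. The hypotheses give $H\to\infty$, $k_*\to\infty$ and $k_*=o(d)$. For $k\asymp k_*$,
$$\log b_k=k\big(\log(d/k)+O(1)\big)=k\big(H+\log H+O(1)\big)=(1+o(1))kH.$$

Fix $t\in(0,1)$ and set $k_-=\lfloor(1-t)k_*\rfloor$ and $k_+=\lceil(1+t)k_*\rceil$. Since $k_*+\log\log n=o(L)$, for large $d$ we have
$$C^{k_-}b_{k_-}\log n\le N\le c^{k_+}b_{k_++1}.$$
Apply Theorem 1 with $k_-$ and Theorem 2 with $k_+$. Because $k_*+\log D=o(L)$,
$$L+2k_-\log\frac nd-o(L)\le\log\frac1{\mathcal E_\infty(N)}\le L+2k_+\log\frac nd+o(L).$$
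Divide by $L+2k_*\log(n/d)$, let $d\to\infty$, and then let $t\to0$. This proves the first claim. If $L=d^{o(1)}$, then $H=(1+o(1))\log d$, which gives the second. ∎

## Appendix C. Details for Logistic Regression

Constants in this appendix depend on $k$ and $K_0$. The Hessian of $V$ lies between $I$ and $(1+K_0/4)I$. Its minimizer $x^\star$ satisfies
$$n\log2=V(0)\ge V(x^\star)+|x^\star|^2/2\ge|x^\star|^2.$$
Thus Lemma 1 applies, and it suffices to prove Lemma 3 with $r=2k$.

Put $t_i=u_i^\top Sz/\sqrt n$. Every derivative of the logistic loss of positive order is bounded. The Taylor remainder therefore has the form
$$f(z)=n^{-1/2}\sum_iu_i\varphi_i(t_i),\qquad|\varphi_i(t)|\le C|t|^{r+1},\qquad|\varphi_i'(t)|\le C|t|^r.$$
The design assumptions give
$$|f(z)|^2\le C\sum_i|t_i|^{2r+2},\qquad t_i^2\le K_0\rho|z|^2,\qquad\sum_it_i^2\le K_0|z|^2.$$
Hence $|f(z)|\le C\rho^{r/2}|z|^{r+1}$. The term $Y$ in the proof of Lemma 3 then satisfies $\mathbb E\|Y\|^2\le C\rho^r/N$.

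At $z=Z$, each $t_i$ is a centered Gaussian of variance at most $K_0\rho$. Thus
$$\mathbb E|f(Z)|^2\le Cn\rho^{r+1}=Cd\rho^r.$$
The Cauchy–Schwarz inequality, applied term by term, similarly gives $\mathbb E[|Z|^2|f(Z)|^2]\le Cd^2\rho^r$. This settles the full-rank case.

For diagonal $S$,
$$\partial_jf_j=S_{jj}\,n^{-1}\sum_iu_{ij}^2\,\varphi_i'(t_i).$$
Since $\sum_iu_{ij}^2\le K_0n$, Minkowski's inequality gives $\mathbb E(\partial_jf_j)^2\le C\rho^r$. Inequality (6) then settles the mean-field case. The rest of the proof of Theorem 1 is unchanged. ∎
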